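# ON THE NUMBER OF INTEGER VARIABLES NEEDED TO REPRESENT A RATIONAL POLYGON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every rational polygon with $N$ vertices is an affine image of the convex hull of the solutions of one equation in $O(\log N)$ non-negative integer variables. An explicit polygon shows that this order cannot be improved, even if any number of equations with real data are allowed. When continuous variables are also admitted, the same polygon exhibits a threshold. With $\lceil\log_2N\rceil+3$ integer variables, $O(\log N)$ inequalities suffice. With at most $\log_2N-3\log_2\log_2N-1$ integer variables, $\Omega(\sqrt N)$ inequalities are necessary. This polygon has doubly exponential coordinates; a weaker bound is proved for some polygons whose coordinates have polynomial length.

AMS Subject Classification - 90C10, 90C11, 52B20

Key Words - Convex hull, Integer programming, Extended formulation, Polygon

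## 1. Introduction

Meyer and Wage [11] proved that every set of the form

$$S=\{x\in\mathbb R^n \mid Ax=b,\ x\ge 0,\ x \text{ integer}\} \tag{1}$$

has a rational polyhedron as its convex hull, whatever the real data $A$ and $b$ may be. They also observed that three variables already allow arbitrarily many extreme points (see also Rubin [13]). This raises the question of which polyhedra can be obtained from a given number of variables. A count of extreme points gives no obstruction, and a single coefficient can store any amount of information. One might therefore suspect that, for some fixed $n$, every rational polygon is an affine image of such a hull. We show that the number of variables needed for a rational $N$-gon is, in the worst case, of order exactly $\log N$. (All logarithms are to the base 2.)

The lower bounds hold for more general systems. Let $T$ be a polyhedron defined by $m$ inequalities and any number of equations, with real data and in any number of variables. Let $z(s)$ denote the vector formed by $k$ designated coordinates of a point $s$, and put

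$$S=\{s\in T\mid z(s)\text{ integer}\}. \tag{2}$$

If $P=\operatorname{conv}\pi(S)$ for an affine map $\pi$, we say that $P$ has a *representation of type* $(k,m)$. These are the mixed-integer extended formulations of [6]. A set of the form (1) gives a representation of type $(n,n)$.

Section 2 shows that every rational $N$-gon has a representation of type $(\lceil\log N\rceil+3,\ 4\lceil\log N\rceil+6)$. The main result, Theorem 2, gives an explicit $N$-gon with integer vertices all of whose representations satisfy

$$N\le (k+1)^3\,2^k+\tfrac12\,(m+k+3)^2 . \tag{3}$$

For this polygon, the number of inequalities required falls from $\Omega(\sqrt N)$ to $O(\log N)$ as $k$ crosses an interval of length $3\log\log N+O(1)$.

For $k=0$, Fiorini, Rothvoß and Tiwary [9] proved lower bounds of order $\sqrt N$ for generic polygons and $\sqrt{N/\log N}$ for certain polygons with integer vertices. Disjunctive programming [3] extends these bounds to 0-1 variables at the cost of a factor $2^k$. For general integer variables, the closest work is that of Cevallos, Weltge and Zenklusen [6], who convert a representation into a $\delta$-approximate linear formulation of size $m(1+k/\delta)^{O(k)}$. Every polygon has a $\delta$-approximation with $O(\delta^{-1/2})$ edges, so in the plane their method gives nothing once $k$ exceeds a constant. The parity argument of [10] shows that $\log N$ integer variables are needed if $\pi(S)$ must consist of the vertices alone, but it does not apply to the convex hull. The vertex bound of [7] depends on the length of rational data. Our lower bounds place no restriction on the size of the data or on the ranges of the variables. They also allow irrational data, which are known to save inequalities in a related problem [2].

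## 2. A Logarithmic Representation

We begin with the upper bound, which holds in every dimension. The usual logarithmic formulations [15] have few 0-1 variables but retain a non-negative weight for each vertex. These weights can be avoided by the old device of storing a table in the digits of one number.

**Theorem 1:** Let $P\subseteq\mathbb R^d$ be a rational polytope with $N\ge2$ vertices, and let $r=\lceil\log N\rceil$. Then $P$ has a representation of type $(r+d+1,\ 4r+2d+2)$ with rational data.

**Proof:** After a rational translation and dilation, we may suppose that the vertices lie in $\{0,\dots,B-1\}^d$ for an integer $B\ge2$. List them, with repetitions if necessary, as $q^0,\dots,q^{2^r-1}$. Put

$$M=B^d,\qquad K=M^{2^r},\qquad \theta=\sum_{u=0}^{2^r-1}\sum_{j=1}^d q^u_j\,B^{-du-j}.$$

Let $w_0=1$, and for $i=0,\dots,r-1$ impose

$$\begin{gathered} w_i=a_i+a_i',\qquad w_{i+1}=a_i+M^{2^i}a_i',\\ 0\le a_i\le K(1-\beta_i),\qquad 0\le a_i'\le K\beta_i,\qquad \beta_i\text{ integer}. \end{gathered}\tag{4}$$

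These constraints force $\beta_i\in\{0,1\}$ and $w_{i+1}=M^{2^i\beta_i}w_i$, and every choice of the $\beta_i$ in $\{0,1\}$ is feasible. Thus $w_r=M^u$, where $u=\sum_i2^i\beta_i$ ranges over $0,\dots,2^r-1$. Next impose

$$\begin{gathered} \theta w_r=h+\sum_{j=1}^d y_jB^{-j}+\rho,\\ 0\le y_j\le B-1,\qquad 0\le\rho\le \frac1M-\frac1K,\qquad h,\ y\text{ integer}. \end{gathered}\tag{5}$$

The number $\theta M^u$ is a multiple of $1/K$, so (5) has exactly one solution for each $u$. In this solution $h$ is the integer part of $\theta M^u$, and $y_1,\dots,y_d$ are its first $d$ digits after the point in base $B$. Hence $y=q^u$. Projection onto $y$ gives the required representation. ∎

**Example 1:** For the quadrilateral with vertices $(1,2)$, $(7,0)$, $(9,5)$, $(3,8)$, take $B=10$ and $\theta=0.12709538$. System (4) restricts $w_2$ to $1,10^2,10^4,10^6$. If $w_2=10^4$, then $\theta w_2=1270.9538$, and (5) gives $h=1270$, $y=(9,5)$, $\rho=0.0038$.

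**Corollary 1:** The polytope $P$ of Theorem 1 is an affine image of $\operatorname{conv}S$, where $S$ has the form (1) with $n=5r+2d+3$ and is defined by a single equation with positive integer coefficients.

**Proof:** Eliminate the $w_i$ by substitution. Take as variables $\beta_i,a_i,a_i',h,y_j,K\rho$ and the slacks in the upper bounds on $a_i,a_i',y_j,K\rho$. These $5r+2d+3$ quantities are non-negative integers at every solution of (4) and (5). After clearing denominators, we obtain a system (1) with integer data, say $e_1(x)=\dots=e_p(x)=0$, whose linear relaxation is non-empty and bounded.

The rest is a standard aggregation (compare [5]). By Gordan's theorem, some integer combination $e_0$ of the $e_i$ has a positive coefficient on every variable. For a large integer $R$, consider

$$R^pe_0(x)+R^{p-1}e_1(x)+\dots+e_p(x)=0 .$$

Its coefficients are positive, and its non-negative solutions lie in a box independent of $R$. We may therefore assume that $|e_i|<R$ at all these solutions. At an integer solution, successive reductions modulo $R$ then give $e_p=\dots=e_1=0$. ∎

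## 3. Lower Bounds

For a set (2) and an affine subspace $H\subseteq\mathbb R^k$, define the *restricted relaxation*

$$T_H=\{s\in T\mid z(s)\in H\}.$$

We will show that, in any long sequence of points of $S$, many points lie in a common restricted relaxation whose integrality gap, for suitable objectives, is bounded independently of the data. (Restriction to affine subspaces is also the basis of [6], where the subspaces come from the flatness theorem. We accept a much larger gap in return for far fewer subspaces.)

Three published results will be used.

**(a)** (Doignon [8].) If every $2^k$ or fewer members of a finite family of convex sets in $\mathbb R^k$ have an integer point in common, then all the members do.

**(b)** (Pikhurko [12].) Let $C\subseteq\mathbb R^h$ be a polytope with integer vertices and with an integer point in its interior. Then it has an interior integer point $z^*$ such that $z^*-(z-z^*)/\sigma\in C$ for all $z\in C$, where $\sigma=8h\cdot15^{2^{2h+1}}$.

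**(c)** (Warren [16]; see [1] for the version with zero signs.) A list of $p$ real polynomials of degree at most $\ell$ in $q$ variables takes at most $(8e\ell p)^q$ sign vectors in $\{-,0,+\}^p$, where $p,\ell,q\ge1$.

The proof of the first lemma starts from an integer centerpoint, obtained from (a) as in [4].

**Lemma 1 (Selection Lemma):** Let $g$ be a positive integer, and let $U$ be a finite set of integers with $|U|>(k+1)2^kg$. Let $z^u$ $(u\in U)$ be points of $\mathbb Z^k$, not necessarily distinct, and write $C(V)=\operatorname{conv}\{z^u\mid u\in V\}$. Then there are non-empty sets $F,G\subseteq U$ such that

1. $|G|=g$ and $\max F<\min G$;
2. the relative interior of $C(F)$ contains an integer point;
3. the affine hull of $C(F)$ contains $z^u$ for every $u\in G$.

**Proof:** Consider the sets $C(U\setminus R)$ with $|R|\le(k+1)g$. Any $2^k$ of the sets $R$ fail to cover $U$, so the corresponding hulls share some $z^u$. By (a), there is an integer point $z^*$ in all of them.

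Say that $V\subseteq U$ has *depth* $j$ if $z^*\in C(V\setminus R)$ whenever $|R|\le j$. Such a set has more than $j$ elements, and $U$ has depth $(k+1)g$. If $V$ has depth $j\ge0$, let $V^*$ consist of those $u\in V$ for which $z^u$ lies in the smallest face of $C(V)$ containing $z^*$. Then $z^*$ lies in the relative interior of $C(V^*)$. A convex combination equal to $z^*$ can use only points of that face, so $V^*$ also has depth $j$.

Put $F_0=U^*$. For $i=0,\dots,k$, let $G_i$ consist of the $g$ largest elements of $F_i$, and put $F_{i+1}=(F_i\setminus G_i)^*$. By induction $F_i$ has depth $(k+1-i)g$, so the construction is well defined. The polytopes $C(F_0)\supseteq\dots\supseteq C(F_{k+1})$ have dimensions between $0$ and $k$. Hence $C(F_i)$ and $C(F_{i+1})$ have the same affine hull for some $i$. Take $F=F_{i+1}$ and $G=G_i$. ∎

**Lemma 2:** Let $C\subseteq\mathbb R^k$ be a polytope with integer vertices and with an integer point in its relative interior. For every $z$ in the affine hull of $C$, there are $\bar z\in C$ and $\tau$ with $2^{-10k4^k}\le\tau\le1$ such that $(1-\tau)\bar z+\tau z$ is integer.

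**Proof:** Let $h=\dim C$. If $h=0$, take $\tau=1$. Otherwise apply (b) in the lattice of integer points of the affine hull of $C$, and translate so that $z^*=0$. Choose linearly independent vertices $d_1,\dots,d_h$ of $C$. With $\sigma=8k\cdot15^{2^{2k+1}}$, all the points $\pm d_i/\sigma$ belong to $C$. Thus

$$\sum_i\lambda_id_i\in C\quad\text{whenever}\quad\sum_i|\lambda_i|\le1/\sigma. \tag{6}$$

Write $z=\sum_i\theta_id_i$, and put $R=2k\sigma$ and $\tau_0=1/(2R^k)$. By Dirichlet's theorem on simultaneous approximation, there are integers $j,n_1,\dots,n_h$ with $1\le j\le R^h$ and $|j\tau_0\theta_i-n_i|\le1/R$ for all $i$. Let $\tau=j\tau_0$, so that $\tau_0\le\tau\le1/2$, and define

$$\bar z=\frac1{1-\tau}\sum_i(n_i-\tau\theta_i)\,d_i .$$

Then $\bar z\in C$ by (6), and $(1-\tau)\bar z+\tau z=\sum_in_id_i$ is integer. Finally,

$$\log(1/\tau_0)\le1+k\,(4+2\log k+8\cdot4^k)\le10k4^k. \qquad ∎$$

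From now on we put $\Lambda=2^{3N^2}$.

**Lemma 3 (Relaxation Lemma):** Let $s^1,\dots,s^N$ be points of a set $S$ of the form (2). Let $g$ be a positive integer, and let $U\subseteq\{1,\dots,N\}$ satisfy $|U|>(k+1)2^kg$. Then there are a set $G\subseteq U$ with $|G|=g$ and $\min G\ge2$, and an affine subspace $H\subseteq\mathbb R^k$, such that

1. $s^u\in T_H$ for every $u\in G$;
2. if an affine function $c$ satisfies $c\le\gamma$ on $S$, and $c(s^v)\ge0$ for all $v<\min G$, then $c\le\Lambda\gamma$ on $T_H$.

**Proof:** Apply Lemma 1 to the points $z^u=z(s^u)$, and let $H$ be the affine hull of $C(F)$. Only the second property needs proof. Note that $\gamma\ge0$ because $F$ is non-empty, and that $N>(k+1)2^k$ implies $10k4^k\le3N^2$.

Let $s\in T_H$. Apply Lemma 2 to $C(F)$ and $z(s)$, obtaining $\bar z$ and $\tau\ge1/\Lambda$. Choose a convex combination $\bar s$ of the points $s^v$ $(v\in F)$ with $z(\bar s)=\bar z$. Then $(1-\tau)\bar s+\tau s\in S$ and $c(\bar s)\ge0$. Hence $\tau c(s)\le\gamma$. ∎

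To count the data in a representation of a polygon, we put it in a *normal form*. Let $\ell=m+k+2$. Map each solution of the equations of $T$ to the vector in $\mathbb R^\ell$ consisting of its $m$ slacks, its $k$ designated coordinates, and its image $(\xi,\eta)$ under $\pi$. The range of this map is an affine subspace. Without changing the type or the set $\pi(S)$, we may therefore assume that

$$T=\{s\in\mathbb R^\ell\mid As=b,\ s_1\ge0,\dots,s_m\ge0\}, \tag{7}$$

where $z,\xi,\eta$ are the last $k+2$ coordinates of $s$. Each $T_H$ is again of the form (7).

We will use the objectives

$$c_t=2t\xi-\eta .$$

At a point $(a,a^2)$ of the parabola, $c_t$ has the value $a(2t-a)$. This value is at most $t^2$, and it is non-negative if $0\le a\le t$.

The next lemma allows rapidly growing integers to play the role that algebraically independent coordinates have in [9]. The idea comes from Strassen's work on polynomials that are hard to compute [14]; a proof of the version needed here is included.

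**Lemma 4:** Let $N\ge3$, $D=N^{2N}$ and $q+2\le p\le N$. Let $f_i,g_i$ $(i=1,\dots,p)$ be integer polynomials in $q$ variables, each of degree at most $N$ and with coefficients whose absolute values sum to at most $N!$. Then there is no real point at which all the $g_i$ are non-zero and the quotients $\xi_i=f_i/g_i$ satisfy

$$\xi_1\ge2,\qquad \xi_{i+1}\ge\xi_i^D\quad(i=1,\dots,p-1). \tag{8}$$

**Proof:** For $\alpha\in\{0,\dots,D-1\}^p$, let

$$\Phi_\alpha=\prod_{i=1}^pf_i^{\alpha_i}g_i^{D-1-\alpha_i}.$$

The sum of any subfamily of the $\Phi_\alpha$ has degree less than $N^2D$, so its monomials belong to a fixed list of length at most $(N^2D)^{p-2}$. Its coefficients have absolute value at most $D^p(N!)^{pD}\le2^{(N+N^3)D}$, so each has at most $2^{2N^3D}$ possible values. The logarithm of the number of possible sums is therefore at most

$$2N^3D\,(N^2D)^{p-2}=2N^{2p-1}D^{p-1}<D^p .$$

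There are $2^{D^p}$ subfamilies, so two of them have the same sum. Subtracting and dividing by $\prod_ig_i^{D-1}$, we obtain

$$\sum_\alpha\varepsilon_\alpha\,\xi_1^{\alpha_1}\cdots\xi_p^{\alpha_p}=0, \tag{9}$$

where the $\varepsilon_\alpha\in\{-1,0,1\}$ are not all zero.

Order the monomials in (9) by the value of $\sum_i\alpha_iD^{i-1}$. The ratio of a monomial to its immediate predecessor has the form $\xi_i/\prod_{j<i}\xi_j^{D-1}$. If (8) holds, induction on $i$ shows that this ratio is at least $\xi_1\ge2$. Each monomial then exceeds the sum of all the earlier ones, contradicting (9). ∎

**Theorem 2:** For $N\ge3$, let

$$t_u=2^{N^{3Nu}},\qquad Q_N=\operatorname{conv}\{(t_u,t_u^2)\mid u=1,\dots,N\}.$$

If $Q_N$ has a representation of type $(k,m)$, then

$$N\le(k+1)^3\,2^k+\tfrac12\,(m+k+3)^2 .$$

**Proof:** Suppose that a representation in normal form violates the inequality. Every vertex of $Q_N$ lies in $\pi(S)$, so we may choose $s^u\in S$ with image $(t_u,t_u^2)$. With $D=N^{2N}$, the definition of $t_u$ gives

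$$t_1\ge2\Lambda,\qquad t_{u+1}\ge4\,t_u^{2D}. \tag{10}$$

Apply Lemma 3 repeatedly with $g=(k+1)^2$, starting from $U=\{1,\dots,N\}$ and deleting $G$ from $U$ after each application. Stop when at most $(k+1)^32^k$ indices remain. The number $p$ of deleted indices satisfies

$$N\ge p>\tfrac12(\ell+1)^2 . \tag{11}$$

In particular, $p\ge5$ and $\ell\le N$. The process produces a list of $p/g$ subspaces $H$.

Write the equations of $T$, and those of each $H$, in reduced row echelon form. A consistent system of rank $j$ in $\ell$ variables has $j(\ell+1-j)\le(\ell+1)^2/4$ entries outside its pivot columns, counting the right-hand side. Similarly, the system for each $H$ has at most $g/4$ such entries. Call all these entries the *parameters*. By (11), their number $q$ satisfies

$$q\le\frac{(\ell+1)^2}4+\frac p4<\frac{3p}4 .$$

Since $p\ge5$, it follows that $q\le p-2$.

Now let $u$ be a deleted index, and let $H$ be the subspace obtained when it was deleted. Lemma 3 gives

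$$c_t\le\Lambda t^2\ \text{ on }T_H\qquad\text{for every }t\ge t_{u-1}. \tag{12}$$

Write $a=t_u$, and consider the linear program of maximizing $c_a$ over $T_H$. It is bounded by (12), and $s^u$ is feasible with value $a^2$. Hence it has optimal solutions, and at each of them

$$2a\xi=c_{2a}-c_a\le4\Lambda a^2 .$$

By (10), we may also use $t=a/(2\Lambda)$ in (12). At each optimal solution this gives

$$2(a-t)\,\xi=c_a-c_t\ge a^2-\frac{a^2}{4\Lambda}\ge\frac{a^2}2 .$$

Thus every optimal solution satisfies

$$t_u/4\le\xi\le2\Lambda t_u\le t_u^2 . \tag{13}$$

The optimal face contains a minimal face of $T_H$. This is an affine subspace defined by the equations of $T$ and $H$ and by some equations $s_i=0$. As long as this subspace has positive dimension, set to zero a coordinate that is not constant on it. We arrive at an optimal solution determined by $\ell$ independent equations, each of which is a row of one of the echelon systems or has the form $s_i=0$.

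By Cramer's rule, the $\xi$-coordinate of this solution is a quotient of two $\ell\times\ell$ determinants whose entries are $0$, $1$, or parameters, and the denominator is non-zero. As polynomials in the parameters, these determinants have degree at most $\ell$, and the absolute values of their coefficients sum to at most $\ell!$.

Let $\xi_1,\dots,\xi_p$ be the quotients obtained from the deleted indices, taken in increasing order. By (10) and (13), they satisfy (8). This contradicts Lemma 4. ∎

Theorems 1 and 2 together give the threshold described in Section 1.

**Corollary 2:** The polygon $Q_N$ has a representation with $\lceil\log N\rceil+3$ integer variables and $4\lceil\log N\rceil+6$ inequalities. Every representation of $Q_N$ with at most $\log N-3\log\log N-1$ integer variables has at least $\sqrt N-\log N-2$ inequalities.

**Proof:** The first assertion is Theorem 1 with $d=2$. Under the hypothesis of the second, $k+1\le\log N$ and $(k+1)^32^k\le N/2$. Theorem 2 then gives $m+k+3\ge\sqrt N$. ∎

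We can now return to the sets of Meyer and Wage. Let $\nu(d,N)$ be the least $n$ such that every rational $d$-dimensional polytope with $N$ vertices is an affine image of the convex hull of some set (1) in at most $n$ variables, with real $A$ and $b$.

**Corollary 3:** For $N\ge3$,

$$\log N-3\log\log N-O(1)\ \le\ \nu(2,N)\ \le\ 5\lceil\log N\rceil+7 .$$

More generally, $\nu(d,N)=\Theta(d+\log N)$ for $N>d\ge2$, with absolute implied constants.

**Proof:** The upper bounds follow from Corollary 1. The lower bound for $d=2$ follows from (3) with $k=m=n$.

For general $d$, let $N'=N-d+2$ and let $v$ be a vertex of $Q_{N'}$. Take the convex hull of $Q_{N'}\times\{0\}$ and the points $(v,e_j)$, where the $e_j$ are the unit vectors of $\mathbb R^{d-2}$. This polytope has dimension $d$, has $N$ vertices, and projects onto $Q_{N'}$. It therefore requires both $n\ge d$ and $n=\Omega(\log N')$. Since $N\le dN'$, the result follows. ∎

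The coordinates of $Q_N$ have exponentially many digits. The next theorem shows that such large numbers are not essential: some polygons with short coordinates also need $\log N-O(\log\log N)$ integer variables whenever $m$ is bounded by a fixed power of $\log N$.

**Theorem 3:** There is an absolute constant $C_0$ with the following property. For every $N\ge3$, there is an $N$-gon with integer vertices in $[0,2^{16N^3}]^2$ all of whose representations satisfy

$$N\le C_0\,2^k\,(m+k+\log N)^4 .$$

**Proof:** In this proof let $M=2^{4N^2}$ and $t_i=M^i$ for $i=1,\dots,2N$. We need only consider $k,m<N$. For a polyhedron $T'$ of the form (7), define

$$J(T')=\{i\mid c_{t_i}(s)\ge t_i^2\text{ for some }s\in T'\}.$$

We first count the sets $J(T')$ arising from non-empty polyhedra with given $k$ and $m$. We may take $A$ to be $\ell\times\ell$. The condition $i\in J(T')$ asserts the feasibility of a linear system whose augmented matrix has at most $2\ell$ rows and $\ell+1$ columns. Such a system is feasible exactly when one of its basic solutions is feasible. By Cramer's rule, this is determined by the signs of the minors of the augmented matrix.

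For all $i$ together there are at most $N2^{3\ell+2}$ minors. Each is a polynomial of degree at most $\ell$ in the $\ell(\ell+1)$ entries of $A$ and $b$. By (c), the number of sets $J(T')$ is at most $2^{C_1(\ell+\log N)^3}$ for an absolute constant $C_1$. Put

$$g(k,m)=\left\lceil C_1(\ell+\log N)^3+3\log N+2\right\rceil .$$

Call a set *forbidden* if, for some $k,m<N$ and some $a\in\{1,\dots,2N\}$, it has the form $J(T')\cap[a,2N]$ and has at least $g(k,m)$ elements.

Choose $i_u\in\{2u-1,2u\}$ uniformly and independently for $u=1,\dots,N$, and let $I=\{i_1,\dots,i_N\}$. A given set with at least $g$ elements is contained in $I$ with probability at most $2^{-g}$. There are $2N^3$ triples $(k,m,a)$, so the probability that $I$ contains a forbidden set is at most $1/2$. Fix an $I$ that contains none, and let

$$Q=\operatorname{conv}\{(t_i,t_i^2)\mid i\in I\}.$$

Suppose that a representation of $Q$ in normal form has $N>(k+1)2^kg(k,m)$. Choose $s^u\in S$ with image $(t_{i_u},t_{i_u}^2)$, and apply Lemma 3 with $U=\{1,\dots,N\}$ and $g=g(k,m)$. Put $a=i_{\min G}$. The set $J(T_H)\cap[a,2N]$ contains $i_u$ for every $u\in G$, so it is forbidden.

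On the other hand, let $i\ge a$ with $i\notin I$. At the vertex $(t_j,t_j^2)$, the value of $c_{t_i}$ lies in $[0,2t_i^2/M]$ if $j<i$, and is negative if $j>i$. Lemma 3 therefore gives

$$c_{t_i}\le2\Lambda t_i^2/M<t_i^2\quad\text{on }T_H ,$$

so that $i\notin J(T_H)$. Hence the forbidden set $J(T_H)\cap[a,2N]$ is contained in $I$, a contradiction. We conclude that $N\le(k+1)2^kg(k,m)$, which implies the stated bound. ∎

Finally, these lower bounds concern the worst case and depend on the position of the vertices. Rubin's polygons [13] have arbitrarily many vertices and need only three variables in (1), whereas $Q_N$ needs nearly as many integer variables as a 0-1 encoding of its vertices. Two quantitative questions remain open. Corollary 3 places the ratio $\nu(2,N)/\log N$ asymptotically between 1 and 5 without determining it, and we do not know whether the term $3\log\log N$ in Corollary 2 can be replaced by a constant.

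## REFERENCES

1. N. Alon, Tools from higher algebra, in Handbook of Combinatorics, Elsevier, 1995, 1749-1783.

2. M. Aprile, G. Averkov, M. Di Summa and C. Hojny, The role of rationality in integer-programming relaxations, arXiv:2206.12253.

3. E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998), 3-44.

4. A. Basu and T. Oertel, Centerpoints: a link between optimization and convex geometry, SIAM J. Optim. 27 (2017), 866-889.

5. G. H. Bradley, Transformation of integer programs to knapsack problems, Discrete Math. 1 (1971), 29-45.

6. A. Cevallos, S. Weltge and R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, Proc. SODA 2018; arXiv:1712.02176.

7. W. Cook, M. Hartmann, R. Kannan and C. McDiarmid, On integer points in polyhedra, Combinatorica 12 (1992), 27-37.

8. J.-P. Doignon, Convexity in cristallographical lattices, J. Geometry 3 (1973), 71-85.

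9. S. Fiorini, T. Rothvoß and H. R. Tiwary, Extended formulations for polygons, Discrete Comput. Geom. 48 (2012), 658-668.

10. M. Lubin, I. Zadik and J. P. Vielma, Mixed-integer convex representability, Proc. IPCO 2017, 392-404.

11. R. R. Meyer and M. L. Wage, On the Polyhedrality of the Convex Hull of the Feasible Set of an Integer Program, MRC Technical Summary Report #1653, University of Wisconsin-Madison, July 1976.

12. O. Pikhurko, Lattice points in lattice polytopes, Mathematika 48 (2001), 15-24.

13. D. S. Rubin, On the unlimited number of faces in integer hulls of linear programs with a single constraint, Operations Res. 18 (1970), 940-946.

14. V. Strassen, Polynomials with rational coefficients which are hard to compute, SIAM J. Comput. 3 (1974), 128-149.

15. J. P. Vielma and G. L. Nemhauser, Modeling disjunctive constraints with a logarithmic number of binary variables and constraints, Math. Programming 128 (2011), 49-72.

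16. H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968), 167-178.
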